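# Round-Robin Handoff Is Optimal for Deadline-Constrained Spectrum Access Over Identical Positively Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a secondary user that must deliver a file within a deadline, senses one channel at a time without error, and incurs a cost and a fixed delay at every handoff. The channels are independent two-state Markov chains with a common, positively correlated transition matrix. For any number of channels and any initial beliefs, we prove that a round-robin policy is optimal: it never leaves a channel just found idle, and after a busy slot it either waits or moves to the next channel of a fixed cycle. This holds for every objective that is nondecreasing in the cumulative throughput process and nonincreasing in the cumulative handoff process, with no linearity or convexity assumption. Consequently, every policy can be coupled with a randomized round-robin policy that has, at every slot, at least as much throughput and no more handoffs. For stationary single-rate channels without handoff delay, we also compute a near-optimal policy by a dynamic program over the slot and the remaining data alone, once the number of channels exceeds an explicit bound logarithmic in the deadline. Exact examples show that the choice between waiting and moving need not follow a single threshold.

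## I. Introduction

A secondary user (SU) in a cognitive radio network often has one narrow-band radio, and so learns the state of a channel only by tuning to it. A spectrum handoff then serves two purposes: it may find a transmission opportunity, and it gathers information. A deadline complicates the tradeoff, because the values of both depend on how much data remains. An SU that is ahead of schedule might leave an idle channel to inspect a backup, or try a doubtful channel first and save a promising one for the final slots. It is therefore important to know whether such behavior ever helps.

The problem without deadlines or handoff overheads is well understood. For identical positively correlated channels, [2] showed that myopic sensing is a round robin and proved that it maximizes expected throughput for two channels. This was extended to any number of channels in [3], to several radios in [4], and to certain multi-state channels in [5]. With handoff overheads, [6] obtained structural results for average throughput, and [7] optimized two parametric families of switching policies for average reward in continuous time. All of these objectives are sums of per-slot rewards, so they cannot express an overtime penalty or a deadline-miss probability.

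A deadline and handoff costs were treated together by Xue, Gong, Lo, Tian and Zhang [1], whose Markov decision process assumes that all channels are sensed in every slot. They left the narrow-band problem, a partially observable Markov decision process (POMDP), and the threshold structure of its optimal policies as future work.

We study this problem for identical positively correlated channels with memoryless quality. The contributions are as follows.

1. In Section III, we formulate a POMDP with a handoff delay and an arbitrary monotone objective of the throughput and handoff processes. It includes the access cost of [1] at a single rate, provided every packet is worth sending.
2. In Section IV-A, we prove that a round-robin policy is optimal for every such objective (Theorem 4). This settles which channel to choose and leaves only the time of departure from a busy channel. We deduce that round-robin policies dominate all others in the sample-path sense (Corollary 5).
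3. In Section IV-B, for stationary single-rate channels without handoff delay, we compute departure times with a relative error that decays exponentially in the number of channels. The rule is a threshold in the remaining data when the penalty is convex and silence is free (Theorem 6).
4. In Section V, we show that single thresholds fail in general, and that Theorem 4 fails for two radios.

We borrow two ideas from [3]: the identity for exchanging two arguments of a multi-affine function, and the use of one extra success to pay for one wasted slot. The case of free handoffs is close to the arguments of [3], [4]. Those arguments evaluate a known policy, whose value is affine in each belief. With handoff overheads and a deadline, the optimal departure times are unknown and the value is only convex in each belief. Our main step is an induction on *extrapolated chords* of the value function, which compares two users that have made different progress.

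## II. System Model

There are $M\ge2$ channels, and the deadline is $D$ slots. The occupancy of each channel is a Markov chain on $\{0\text{ (busy)},1\text{ (idle)}\}$. The chains are independent and share the transition probabilities
$$p=\Pr(0\to1),\qquad q=\Pr(1\to1),\qquad \rho\triangleq q-p\ge0 .$$
Their idle probabilities in slot 1 are known and arbitrary.

The SU starts on a given channel, and slot 1 is its first decision slot. In a decision slot $t$ it has two kinds of action.

- It may **stay**, and sense its current channel in slot $t$.
- It may **hand off** to another channel. It then spends $d\ge0$ slots retuning and senses the new channel in slot $t+d$, if $t+d\le D$.

The slot after a sensing is the next decision slot. Sensing is error-free. A slot sensed idle can carry $R$ packets. The capacity $R$ takes finitely many nonnegative integer values, is i.i.d. over slots and independent of the occupancies, and is observed on sensing.

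Let $N_k$ be the total capacity of the slots sensed idle up to slot $k$, and let $H_k$ be the number of handoffs begun up to slot $k$. We call
$$u=(N_1,\dots,N_D,H_1,\dots,H_D)\in\mathbb Z_{\ge0}^{2D}$$
the *record*. Write $u'\succeq u$ if $N'_k\ge N_k$ and $H'_k\le H_k$ for all $k$. A *monotone utility* is a function $f:\mathbb Z_{\ge0}^{2D}\to\mathbb R$ such that $f(u')\ge f(u)$ whenever $u'\succeq u$. The SU maximizes $\mathbb E f$.

The main example is the **access cost** of [1], with $R\equiv1$ and a file of $V$ packets. The SU pays $\mu_{tr}$ per transmission, $\mu_{silent}$ for every other slot while the file is unfinished, and $\mu_{switch}$ per handoff. It also pays $w(v)$ if $v$ packets remain at the deadline. All costs are nonnegative, and $w(0)=0$. We assume that every packet is worth sending:
$$w(v)-w(v-1)\ge\mu_{tr}-\mu_{silent},\qquad 1\le v\le V. \tag{1}$$
If $n_k$ packets have been sent by the end of slot $k$, with $n_0=0$, the access cost is
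$$\mu_{silent}\sum_{k=1}^{D}\mathbf 1\{n_{k-1}<V\}+(\mu_{tr}-\mu_{silent})\,n_D+w(V-n_D)+\mu_{switch}H_D. \tag{2}$$
By (1), this is nonincreasing in each $n_k$. Transmissions do not affect observations, so it is optimal to transmit whenever possible, which gives $n_k=\min\{N_k,V\}$. The negative of (2) is then a monotone utility.

Other examples, for any $R$, include discounted throughput minus discounted handoff costs, and the indicator of finishing on time with at most a given number of handoffs.

## III. Optimal Access Policies

### A. POMDP Formulation

*States:* The *belief* of a channel is its conditional probability of being idle in the current slot. The state in a decision slot is $(u;a;\omega)$. Here $u$ is the record accumulated so far, $a$ is the belief of the current channel, and $\omega$ is the unordered list of the other beliefs. We write $\omega_{-j}$ for $\omega$ without its $j$th entry. The maximum of an empty list is $0$.

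*Actions and Policy:* A policy chooses to stay or to hand off to some other channel. It may depend on the whole history and may randomize.

*State Transition Function:* Over one slot, the belief $z$ of an unobserved channel becomes $\tau z\triangleq p+\rho z$. The map $\tau$ is nondecreasing, takes values in $[p,q]$, and acts on lists entrywise. A sensed channel has next belief $q$ if it was idle and $p$ if it was busy.

An idle sensing in slot $t$ adds $Rs_t$ to the record, where $s_t$ has coordinates $N_k=\mathbf 1\{k\ge t\}$ and $H_k=0$. A handoff begun in slot $t$ adds $h_t$, which has coordinates $N_k=0$ and $H_k=\mathbf 1\{k\ge t\}$. Thus $s_t=h_t=0$ for $t>D$, and
$$s_t\succeq s_{t'}\succeq 0\succeq h_{t'}\succeq h_t\qquad\text{for }t\le t'. \tag{3}$$

### B. POMDP Solution

Let $U_t$ be the optimal expected utility from slot $t$, and let $Q_t$ be the optimal expected utility if the SU stays in slot $t$. Both equal $f(u)$ for $t>D$. For all $t\ge1$,
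$$Q_t(u;a;\omega)=a\,\mathbb E\,U_{t+1}(u+Rs_t;q;\tau\omega)+(1-a)\,U_{t+1}(u;p;\tau\omega), \tag{4}$$
$$U_t(u;a;\omega)=\max\Big\{Q_t(u;a;\omega),\ \max_j J_t(u+h_t;\omega_j;a,\omega_{-j})\Big\}, \tag{5}$$
where
$$J_t(u;a;\omega)\triangleq Q_{t+d}(u;\tau^da;\tau^d\omega). \tag{6}$$
In front of a value function, $\mathbb E$ averages over $R$. These equations define $U_t$, $Q_t$ and $J_t$ for all $u\in\mathbb Z_{\ge0}^{2D}$ and all beliefs in $[0,1]$, whether reachable or not.

**Lemma 1.** *For every monotone utility and every $t$:*

1. *$U_t$, $Q_t$ and $J_t$ are monotone in $u$ and convex in each belief separately. $Q_t$ and $J_t$ are affine in $a$.*
2. *$Q_t(u;a;\omega)\ge U_{t+1}(u;\tau a;\tau\omega)$ and $Q_t(u;a;\omega)\ge J_t(u;a;\omega)$.*

See Appendix A for the proof.

## IV. Round-Robin Optimal Decision Rules

### A. Which Channel to Choose

Our goal is the exchange inequality
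$$Q_t(u;x;y,\omega)\ge Q_t(u;y;x,\omega)\qquad\text{whenever }x\ge y\text{ and }x\ge\max\omega, \tag{7}$$
where $\omega$ now lists the remaining $M-2$ beliefs.

A function $g(a,b)$ is *bi-affine* if it is affine in each argument separately. Every such function satisfies
$$g(x,y)-g(y,x)=(x-y)\,[g(1,0)-g(0,1)]. \tag{8}$$

A *frame* is a triple of beliefs $\phi=(x,y,\omega)$ with $x>y$ and $x\ge\max\omega$. If $p<q$, then $\tau\phi=(\tau x,\tau y,\tau\omega)$ is also a frame. Define the *chord function*
$$L_t^\phi(u;a,b)\triangleq\frac{b-y}{x-y}\,Q_t(u;a;x,\omega)+\frac{x-b}{x-y}\,Q_t(u;a;y,\omega).$$
It is bi-affine in $(a,b)$ and equals $Q_t(u;a;b,\omega)$ at $b=x$ and at $b=y$. By (8), inequality (7) for this frame is equivalent to $L_t^\phi(u;1,0)\ge L_t^\phi(u;0,1)$.

Outside $[y,x]$, one weight in the chord function is negative. Its values there need not be monotone in $u$. The next lemma shows that monotonicity at one interior point is enough for our purpose.

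**Lemma 2.** *Let $0\le p<z<q\le1$. Suppose that the bi-affine functions $g$ and $g'$ satisfy*
$$g'(1,0)\ge g'(0,1),\qquad g(1,0)\ge g(0,1),\qquad g'(1,0)\ge g(0,1),$$
*and that $g'(a,z)\ge g(a,z)$ for $a\in\{0,1\}$. Then $g'(q,p)\ge g(p,q)$.*

The following three inequalities are proved together.

**Lemma 3.** *Let $p<q$ and let $f$ be a monotone utility. For every $t\ge1$:*

- **(P1)** *$\mathbb E\,Q_{t+1}(u+Rs_t;\tau a;\tau\omega)\ge Q_t(u;a;\omega)$ for every state $(u;a;\omega)$.*
- **(P2)** *$L_t^\phi(u;1,0)\ge J_{t+1}(u+h_{t+1};q;p,\tau\omega)$ for every $u$ and every frame $\phi=(x,y,\omega)$.*
- **(P3)** *$L_t^\phi(u';1,0)\ge L_t^\phi(u;0,1)$ for all $u'\succeq u$ and every frame $\phi$.*

Inequality (P1) says that a guaranteed success without an observation is worth at least as much as a sensing. Inequality (P2) bounds the loss from extrapolating the chord by one handoff and one lost slot. Inequality (P3) strengthens (7) by allowing two different records. Lemmas 2 and 3 are proved in Appendices B and C.

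We call a policy **round-robin** if it acts as follows.

- In slot 1 it stays if its channel has the highest initial belief. Otherwise it either stays or hands off to a channel with the highest initial belief.
- It arranges the channels in a cycle: the first channel sensed, followed by the others in decreasing order of initial belief.
- After an idle sensing, it stays.
- After a busy sensing, it either stays or hands off to the next channel of the cycle.

**Theorem 4.** *In the model of Section II, the following hold for all $M$, $D$, $d$ and $p\le q$, all initial beliefs, and every monotone utility $f$.*

1. *If the current channel has the highest belief, staying is optimal. Otherwise, for any channel with the highest belief, either staying or handing off to that channel is optimal. In particular, a deterministic round-robin policy is optimal.*
2. *Fix $t$, $u$, $a$ and $\omega$. The values $x\ge\max\{a,\max\omega\}$ for which a handoff to the channel of belief $x$ is optimal in state $(u;a;x,\omega)$ form an interval, possibly empty.*
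3. *If $d=0$ and $f$ does not depend on $H$, it is optimal always to sense a channel with the highest belief.*

The class of round-robin policies does not depend on $f$. This yields a comparison that involves no objective at all.

**Corollary 5.** *In the same model, for every policy there are a randomized round-robin policy and a coupling of their records such that, with probability one,*
$$N_k^{\rm RR}\ge N_k\quad\text{and}\quad H_k^{\rm RR}\le H_k\qquad\text{for all }k\le D.$$

The coupling is between the laws of the two records and need not use the same channel realization. Corollary 5 shows that round-robin policies remain optimal under hard handoff budgets and under constraints on the probabilities of missing several intermediate deadlines. Theorem 4 and Corollary 5 are proved in Appendix D.

### B. When to Leave a Busy Channel

Now take the access cost (2) under assumption (1), with $R\equiv1$, $d=0$ and $0<p\le q<1$. Let every channel start at the stationary idle probability $\gamma=p/(1-\rho)$.

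A round-robin policy takes at least $M$ slots to return to a channel. This suggests treating every handoff target as having belief $\gamma$. Under that simplification, let $I_t(v)$ and $B_t(v)$ be the costs from slot $t$ with $v$ packets left, given that slot $t$ is sensed idle or busy, respectively. Put $G_t(v;a)=aI_t(v)+(1-a)B_t(v)$.

**Algorithm 1** (backward induction for the departure rule)

1. Set $I_{D+1}=B_{D+1}=w$, and set $I_t(0)=B_t(0)=0$ for all $t$.
2. For $t=D,\dots,1$ and $v=1,\dots,V$, compute
$$\begin{aligned}I_t(v)&=\mu_{tr}+G_{t+1}(v-1;q),\\ B_t(v)&=\mu_{silent}+\min\{G_{t+1}(v;p),\ \mu_{switch}+G_{t+1}(v;\gamma)\}.\end{aligned} \tag{9}$$
3. Return the round-robin policy that, after a busy slot $t-1$ and with $v$ packets left, hands off exactly when
$$(\gamma-p)\,[B_t(v)-I_t(v)]>\mu_{switch}.$$

**Theorem 6.** *Under the assumptions of this subsection, Algorithm 1 uses $O(DV)$ arithmetic operations, and its policy has the following properties.*

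1. *Its expected access cost is at most*
$$\Big(1+\frac{p\,\rho^M}{1-q}\Big)^{D}$$
*times the minimum over all policies. It is exactly optimal if $M\ge D$.*
2. *If $\mu_{silent}=0$ and $w$ is convex, there are thresholds $V_t^{th}\in\{1,\dots,V+1\}$ such that, after a busy slot $t-1$, it hands off exactly when $v\ge V_t^{th}$.*

See Appendix E for the proof. The ratio in part 1 is at most $e^\varepsilon$ once
$$M\ge\frac1{1-\rho}\ln\frac{Dp}{\varepsilon(1-q)}.$$
This bound does not involve $w$, so it also applies when the cost is dominated by very rare deadline misses.

## V. Results

This section gives three exact computations that mark the limits of the structure above. Each has $D=2$, $d=0$ and $R\equiv1$.

### A. Failure of Single Thresholds

Take $p=1/2$, $q=1$ and $\mu_{tr}=\mu_{silent}=0$, and let the current channel have belief $1/2$.

*Remaining data.* Let $M=2$, let the other channel have belief $3/4$, and let $\mu_{switch}=6$. Take the convex penalty $w(1),\dots,w(4)=17,34,58,82$, with $w(v)=0$ for $v\le0$. Write $m_v(z)=zw(v-1)+(1-z)w(v)$. The two actions in slot 1 have costs
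$$\text{stay: }\ \tfrac12w(v-2)+\tfrac12\min\{m_v(\tfrac12),\,6+m_v(\tfrac78)\},$$
$$\text{hand off: }\ 6+\tfrac34w(v-2)+\tfrac14\min\{m_v(\tfrac12),\,6+m_v(\tfrac34)\}.$$

| $v$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Stay | **4.0625** | 12.5625 | **30** | 50.5 |
| Hand off | 8.125 | **12.375** | 30.25 | **49** |

The optimal action changes three times as $v$ grows. A convex penalty alone therefore does not give a threshold in the remaining data.

*Belief of the next channel.* Let $M=3$, $V=1$, $w(1)=40$ and $\mu_{switch}=1$. Let the other two beliefs be $x\in[3/4,1]$ and $3/4$. Staying costs $\frac12+10(1-x)$, and handing off costs $1+6(1-x)$. A handoff is optimal exactly when $x\le7/8$, because a nearly certain backup makes it safe to wait. Thus the interval in Theorem 4 can have a nontrivial upper endpoint.

### B. Comparison With Two Radios

Take $p=0$, $q=1$ and $M=4$. Two radios start on channels known to be busy, and must always occupy distinct channels. The other two channels have beliefs $3/4$ and $1/2$. Let $N$ and $H$ count both radios, and let $f=16\cdot\mathbf 1\{N_2\ge3\}-H_2$. The relevant choices in slot 1 have the following values.

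- Moving neither radio gives $0$.
- Moving both gives $16\cdot\frac38-2=4$.
- Moving one to the better channel gives $-1+\frac34(8-1)=4.25$.
- Moving one to the worse channel gives $-1+\frac12(12-1)=4.5$.

Trying the worse channel first is strictly optimal, so Theorem 4 does not extend to two radios. Positive correlation cannot simply be dropped either: [3] gives four negatively correlated channels for which sensing the highest belief is suboptimal even with free handoffs.

## VI. Conclusion

For one radio and identical positively correlated channels, the best order of handoffs is a round robin, whatever the deadline, handoff delay and monotone objective. Leaving an idle channel to explore, or saving the best channel for later, never improves on it. For stationary single-rate channels without handoff delay, a small dynamic program gives near-optimal departure times when there are enough channels.

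We have not shown that exactly optimal departure times can be computed in polynomial time in general. That question remains open, as do the cases of non-identical channels and channel quality with memory.

## Appendix A: Proof of Lemma 1

Part 1 is clear for $t>D$. Monotonicity in $u$ and separate convexity are preserved by the operations in (4)–(6), and (4) is affine in $a$. Backward induction, treating $Q_t$, $J_t$ and $U_t$ in that order, proves part 1.

For part 2, use $u+Rs_t\succeq u$, then convexity together with $\tau a=aq+(1-a)p$:
$$Q_t(u;a;\omega)\ge aU_{t+1}(u;q;\tau\omega)+(1-a)U_{t+1}(u;p;\tau\omega)\ge U_{t+1}(u;\tau a;\tau\omega).$$
Since $U_{t+1}\ge Q_{t+1}$, applying this $d$ times gives $Q_t\ge J_t$. ∎

## Appendix B: Proof of Lemma 2

Every bi-affine function $g$ satisfies
$$g(1,b)=\frac bz\,g(1,z)+\frac{z-b}z\,g(1,0),\qquad g(0,b)=\frac{1-b}{1-z}\,g(0,z)+\frac{b-z}{1-z}\,g(0,1).$$
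Define
$$\Lambda(g)=\frac{pq}z\,g(1,z)+\frac{(1-p)(1-q)}{1-z}\,g(0,z),\qquad \kappa=\frac{(z-p)(q-z)}{z(1-z)}>0.$$
Expanding in the first argument and using the first two hypotheses gives
$$g'(q,p)=\Lambda(g')+(z-p)\Big[\frac qz\,g'(1,0)-\frac{1-q}{1-z}\,g'(0,1)\Big]\ \ge\ \Lambda(g')+\kappa\,g'(1,0),$$
$$g(p,q)=\Lambda(g)+(q-z)\Big[\frac{1-p}{1-z}\,g(0,1)-\frac pz\,g(1,0)\Big]\ \le\ \Lambda(g)+\kappa\,g(0,1).$$
The remaining hypotheses give $g'(1,0)\ge g(0,1)$ and $\Lambda(g')\ge\Lambda(g)$, and the claim follows. ∎

## Appendix C: Proof of Lemma 3

**Step 0: Consequences of the exchange inequality.** This step needs only $p\le q$. Suppose that (7) holds at time $k+d$. Since $\tau^d$ is nondecreasing, (7) also holds with $J_k$ in place of $Q_t$.

If $a\ge\max\omega$, then Lemma 1 gives, for every $j$,
$$J_k(u+h_k;\omega_j;a,\omega_{-j})\le J_k(u+h_k;a;\omega)\le J_k(u;a;\omega)\le Q_k(u;a;\omega).$$
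Hence
$$U_k(u;a;\omega)=Q_k(u;a;\omega)\qquad\text{if }a\ge\max\omega. \tag{10}$$

If another channel has the highest belief $x$, the exchange inequality for $J_k$ shows that it is a best handoff target. Hence
$$U_k(u;a;x,\omega)=\max\{Q_k(u;a;x,\omega),\ J_k(u+h_k;x;a,\omega)\}\qquad\text{if }x\ge\max\{a,\max\omega\}. \tag{11}$$

**Step 1: The induction hypothesis.** For $t>D$, both sides of (P1) and of (P2) equal $f(u)$, and (P3) reads $f(u')\ge f(u)$.

Fix $t\le D$ and assume (P1)–(P3) at all later times. By (P3) and (8), inequality (7) holds at all later times; the case $x=y$ is trivial. So (10) and (11) hold for $k=t+1$. Since $\tau$ takes values at most $q$, equations (4) and (10) give
$$Q_t(u;1;\omega)=\mathbb E\,Q_{t+1}(u+Rs_t;q;\tau\omega). \tag{12}$$
Apply (12) at the two endpoints of a chord. Because $\tau$ is affine and $\tau0=p$,
$$L_t^\phi(u;1,0)=\mathbb E\,L_{t+1}^{\tau\phi}(u+Rs_t;q,p). \tag{13}$$

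By (3), we have $u+Rs_t+h_{t+2}\succeq(u+h_{t+1})+Rs_{t+1+d}$. Monotonicity, (6), and (P1) at time $t+1+d$ therefore give, for every state $(u;a;\omega)$,
$$\mathbb E\,J_{t+2}(u+Rs_t+h_{t+2};\tau a;\tau\omega)\ \ge\ J_{t+1}(u+h_{t+1};a;\omega). \tag{14}$$

**Step 2: Proof of (P1).** Both sides are affine in $a$, and by (12) they agree at $a=1$. At $a=0$, with $\nu=\tau\omega$, we must show that
$$\mathbb E\,Q_{t+1}(u+Rs_t;p;\nu)\ge U_{t+1}(u;p;\nu).$$
By monotonicity, the left side is at least the value $Q_{t+1}(u;p;\nu)$ of staying. For a handoff to channel $j$, Lemma 1, (5) and (14) give in turn
$$\begin{aligned}\mathbb E\,Q_{t+1}(u+Rs_t;p;\nu)&\ge\mathbb E\,U_{t+2}(u+Rs_t;\tau p;\tau\nu)\\ &\ge\mathbb E\,J_{t+2}(u+Rs_t+h_{t+2};\tau\nu_j;\tau p,\tau\nu_{-j})\\ &\ge J_{t+1}(u+h_{t+1};\nu_j;p,\nu_{-j}).\end{aligned}$$
The left side thus dominates every term of the maximum (5) defining $U_{t+1}(u;p;\nu)$. This proves (P1).

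In the remaining steps, fix a frame $\phi=(x,y,\omega)$ and write $\tau\phi=(x',y',\omega')$. Then $p\le y'<x'\le q$.

**Step 3: Proof of (P2).** Define
$$\begin{aligned}\ell(a,b)&=\mathbb E\,L_{t+1}^{\tau\phi}(u+Rs_t;a,b),\\ \Phi(a)&=\mathbb E\,J_{t+2}(u+Rs_t+h_{t+2};\tau a;p,\tau\omega'),\\ \Psi(b)&=J_{t+1}(u+h_{t+1};q;b,\omega').\end{aligned}$$
Here $\ell$ is bi-affine, $\Phi$ is affine and $\Psi$ is convex. By (13), we must prove that $\ell(q,p)\ge\Psi(p)$.

We first compare $\ell(\cdot,0)$ with $\Phi$. At the point $1$, (P2) at time $t+1$ gives $\ell(1,0)\ge\Phi(1)$. At the point $y'$,
$$\ell(y',0)\ \ge\ \ell(0,y')\ =\ \mathbb E\,U_{t+2}(u+Rs_t;p;\tau y',\tau\omega')\ \ge\ \Phi(y').$$
The first inequality follows from (8) and (P3) at time $t+1$. The equality follows from (4), because $y'$ is an endpoint of the chord. The last inequality selects one handoff in (5).

Both functions are affine and $q\in[y',1]$, so $\ell(q,0)\ge\Phi(q)$. Applying (14) to the state $(u;q;0,\omega')$ gives $\Phi(q)\ge\Psi(0)$. Therefore
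$$\ell(q,0)\ge\Psi(0).$$
Next, by Lemma 1 and $u+Rs_t\succeq u+h_{t+1}$,
$$\ell(q,y')=\mathbb E\,Q_{t+1}(u+Rs_t;q;y',\omega')\ge\mathbb E\,J_{t+1}(u+Rs_t;q;y',\omega')\ge\Psi(y').$$
The concave function $\ell(q,\cdot)-\Psi$ is nonnegative at $0$ and at $y'$. It is therefore nonnegative at $p\in[0,y']$, which proves (P2).

**Step 4: Proof of (P3).** Let $u'\succeq u$, and put
$$g=L_{t+1}^{\tau\phi}(u;\cdot,\cdot),\qquad g'=\mathbb E\,L_{t+1}^{\tau\phi}(u'+Rs_t;\cdot,\cdot).$$
Consider the two affine functions
$$F_{\rm move}(b)=J_{t+1}(u+h_{t+1};b;p,\omega'),\qquad F_{\rm stay}(b)=g(p,b).$$
For $b\in\{x,y\}$ we have $L_t^\phi(u;0,b)=U_{t+1}(u;p;\tau b,\omega')$. By (5), this is at least both $F_{\rm move}(\tau b)$ and $F_{\rm stay}(\tau b)$. By (11), equality holds at $b=x$ for one of the two functions. Call that function $F$.

The affine function $b\mapsto L_t^\phi(u;0,b)-F(\tau b)$ is nonnegative at $y$ and zero at $x>y$. It is therefore nonpositive at $1$:
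$$L_t^\phi(u;0,1)\le F(q). \tag{15}$$

*Case 1: $F=F_{\rm move}$.* Monotonicity and (P2) at time $t$ give
$$F(q)\le J_{t+1}(u'+h_{t+1};q;p,\omega')\le L_t^\phi(u';1,0).$$

*Case 2: $F=F_{\rm stay}$.* We apply Lemma 2 with $z=(x'+y')/2\in(p,q)$. Its first three hypotheses follow from (P3) at time $t+1$, applied to the pairs of records
$$(u'+Rs_t,\ u'+Rs_t),\qquad(u,\ u),\qquad(u'+Rs_t,\ u)$$
and averaged over $R$. At $b=z$, the chord function is the average of two values of $Q_{t+1}$, so it is monotone in the record. This gives the last hypothesis. Lemma 2 and (13) now yield
$$F(q)=g(p,q)\le g'(q,p)=L_t^\phi(u';1,0).$$

In both cases, (15) gives (P3). The induction is complete. ∎

## Appendix D: Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* For $p<q$, (P3) and (8) give (7) at all times. By (4)–(6), $Q_t$ is continuous in $(p,q)$, so (7) also holds for $p=q$. Step 0 of Appendix C then gives (10) and (11) at all times. These are the first two assertions of part 1.

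To obtain a round-robin policy, we maintain the following invariant. After each sensing, the other channels, read along the cycle from the current one, have nonincreasing beliefs in $[p,q]$.

The invariant holds after the first sensing by the choice of the cycle, and $\tau$ preserves it. After an idle sensing, the current belief is $q$, so staying is optimal by (10). After a busy sensing, the current belief is $p$, and the next channel of the cycle has the highest belief. By (11), it is optimal either to stay or to move to that channel. In the latter case, the channel left behind has the lowest belief and becomes last in the order, so the invariant persists. This proves part 1.

For part 2, the difference $J_t(u+h_t;x;a,\omega)-Q_t(u;a;x,\omega)$ is concave in $x$ by Lemma 1. By (11), the handoff is optimal exactly where this difference is nonnegative, and that set is an interval.

For part 3, the assumptions give $J_t(u+h_t;\cdot\,;\cdot)=Q_t(u;\cdot\,;\cdot)$. The claim then follows from (5) and (7). ∎

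*Proof of Corollary 5.* Fix a policy $\pi$. There are finitely many attainable records and finitely many deterministic round-robin policies.

Consider the following finite zero-sum game. The maximizer chooses a deterministic round-robin policy $\sigma$. The minimizer chooses a set of attainable records, whose upward closure under $\succeq$ we denote by $A$. The payoff is $\Pr^\sigma(u\in A)-\Pr^\pi(u\in A)$.

A mixed strategy of the minimizer defines a mixture of indicators $\mathbf 1_A$, which is a monotone utility. By Theorem 4, the maximizer has a reply with nonnegative payoff. By the minimax theorem, one mixture of round-robin policies has nonnegative payoff against every $A$.

Strassen's theorem [8], for a finite partially ordered set, states that if $\lambda(A)\ge\lambda'(A)$ for every upward closed set $A$, then the probability measures $\lambda$ and $\lambda'$ have a coupling $(X,X')$ with $X\succeq X'$ almost surely. Applying it to the laws of the two records proves the corollary. ∎

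## Appendix E: Proof of Theorem 6

*Part 1.* Suppose first that $M\ge D$. A round-robin policy stays in slot 1 and never revisits a channel, so every handoff target has belief $\gamma$. The Bellman equations for choosing among round-robin policies are then (9). By Theorem 4, Algorithm 1 is optimal, with cost $G_1(V;\gamma)$.

Adding channels cannot increase the minimum cost. For every $M$, the minimum is therefore at least $G_1(V;\gamma)$.

Now run the policy of Algorithm 1 on $M$ channels. Its actions and its cost are functions of the $D$ sensing outcomes, and these functions do not depend on $M$. The conditional law of each outcome is the same as with $D$ or more channels, except in the first slot of a revisit. In that slot, the channel was last seen busy $k\ge M$ slots earlier, so its belief is $\tau^k0=\gamma(1-\rho^k)$.

At a revisit, the probability of an idle outcome thus does not increase. The probability of a busy outcome increases by a factor of at most
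$$1+\frac{\gamma\rho^M}{1-\gamma}=1+\frac{p\,\rho^M}{1-q}.$$
The probability of each outcome sequence increases by at most the $D$th power of this factor. Costs are nonnegative, so the same bound applies to the expected cost.

*Part 2.* Subtract $\mu_{tr}v$ from $I_t(v)$, $B_t(v)$ and $w(v)$. This leaves the decisions unchanged and reduces (9) to the case $\mu_{tr}=0$. The new $w$ is convex, and it is nondecreasing by (1). Extend all three functions by zero to negative $v$. Then (9) holds for every integer $v\le V$.

Define
$$\Delta_t(v)=B_t(v)-I_t(v),\qquad e_t(v)=I_t(v)-G_t(v-1;q),$$
$$\psi(\xi)=\min\{(1-p)\xi,\ \mu_{switch}+(1-\gamma)\xi\}.$$
Both $\psi(\xi)$ and $\xi-\psi(\xi)$ are nondecreasing. Equations (9) give
$$I_t(v)=I_{t+1}(v)-e_{t+1}(v),\qquad B_t(v)=I_{t+1}(v)+\psi(\Delta_{t+1}(v)),$$
and also $e_t(v)=G_{t+1}(v-1;q)-G_t(v-1;q)$. It follows that
$$\begin{aligned}\Delta_t(v)&=e_{t+1}(v)+\psi(\Delta_{t+1}(v)),\\ e_t(v)&=q\,e_{t+1}(v-1)+(1-q)\big[\Delta_{t+1}(v-1)-\psi(\Delta_{t+1}(v-1))\big].\end{aligned}$$
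At time $D+1$, both $\Delta_{D+1}=0$ and $e_{D+1}(v)=w(v)-w(v-1)$ are nondecreasing in $v$. By backward induction, so are $\Delta_t$ and $e_t$ for every $t$. Since $\gamma\ge p$ and $\Delta_t(0)=0$, the test in Algorithm 1 is a threshold in $v$ of the stated form. ∎

## References

[1] Z. Xue, A. Gong, Y.-H. Lo, S. Tian, and Y. Zhang, "Deadline-constrained opportunistic spectrum access with spectrum handoff," arXiv:2305.12430, 2023.

[2] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance," *IEEE Trans. Wireless Commun.*, 2008, arXiv:0712.0035.

[3] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, 2009, arXiv:0811.0637.

[4] S. H. A. Ahmad and M. Liu, "Multi-channel opportunistic access: A case of restless bandits with multiple plays," arXiv:0910.1954, 2009.

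[5] Y. Ouyang and D. Teneketzis, "On the optimality of myopic sensing in multi-state channels," arXiv:1305.6993, 2013.

[6] M. Santhoshkumar and K. Premkumar, "Throughput optimal opportunistic channel switching in cognitive radio networks," *IEEE Wireless Commun. Lett.*, 2021.

[7] J. Wang, Y. Nazarathy, and T. Taimre, "The value of information and efficient switching in channel selection," *Probab. Eng. Inf. Sci.*, published online 2022, arXiv:2101.03888.

[8] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, pp. 423–439, 1965.
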